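# On Optimal Inputs in Compressive Sensing: Information Dimension and Phase Coexistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter may use, on average, a fraction $p$ of its $n$ coordinates, and a receiver takes $qn$ noisy random linear measurements. Earlier work on this channel takes the nonzero amplitudes to be Gaussian. We leave them free and ask how much of the capacity-achieving input is analog. In the large-system limit, the optimal input law is unique, and it is discrete at every finite signal-to-noise ratio (SNR). As the noise vanishes, it converges to a law whose lower Rényi information dimension is exactly $\min\{p,q\}$. The limiting amplitudes are Gaussian if $q>p$, have a non-Gaussian density if $q=p$, and are neither discrete nor absolutely continuous if $q<p$. The optimal input lies exactly on a first-order phase transition at every sufficiently large SNR if and only if $q\le p$. For $q<p$, the number of coexisting phases grows without bound.

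**Index Terms.** Compressed sensing, channel capacity, information dimension, replica formula, phase transitions.

## I. Introduction

A sparse vector can be recovered from far fewer linear measurements than it has coordinates. The same measurement process can serve as a communication channel. A transmitter with $n$ antennas keeps a fraction $1-p$ of them switched off, and a receiver observes $k\approx qn$ noisy linear combinations of the antenna signals. Both the on-off pattern and the amplitudes on the active antennas carry information. We call $p$ the *sparsity rate* and $q$ the *sampling rate*.

For a given memoryless input, the mutual information rate was predicted by the replica method (see [3]) and later established in [4]–[6]. It is the minimum of a scalar potential over an effective SNR. A tie between global minima is a first-order phase transition, and a fixed input has ties at no more than countably many sampling rates. At vanishing noise, the important feature of the input is its information dimension. For a mixture of a discrete law and a law with a density, this is the weight of the latter, and it is the sampling rate needed for recovery [7].

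Coding over this channel was studied by Peleg and Shamai [2] and by Huleihel, Merhav and Shamai [1]. The latter fix Gaussian amplitudes, optimize the law of the pattern within a parametric class, and conjecture that a memoryless pattern is best among all patterns. For the scalar Gaussian channel with a duty-cycle constraint, Zhang, Li and Guo [9] proved that the optimal input is discrete, using Smith's method [8]. It is remarked in [2] that non-Gaussian amplitudes might therefore help under compressive sampling too, but that [9] does not apply there. In a related fixed-size multi-antenna problem, Gaussian mixtures are optimal at high SNR [10].

We ask: *what is the information dimension of the optimal input?* Counting degrees of freedom does not decide this, because for $q<p$ every dimension between $q$ and $p$ gives the full prelog. The answer is as follows.

| Regime | Optimal amplitudes as the noise vanishes | Lower dimension of the limiting input | Global minima of the potential at high SNR |
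|---|---|---|---|
| $q>p$ | Gaussian | $p$ | one |
| $q=p$ | non-Gaussian density | $p$ | at least two |
| $q<p$ | neither discrete nor absolutely continuous | $q$ | their number tends to infinity |

To our knowledge, the behavior in the last two rows has not been observed before. Singular inputs arise in interference channels [11], where they serve to align interference, and phase transitions arise for good codes [12], where they come from dependence among the symbols. Here there is one user, and the optimal input has independent coordinates. Along the way we also confirm the conjecture of [1].

Section II sets up the problem, and Section III treats the mutual information rate. Section IV determines the capacity and the dimension of the optimal input. Section V is devoted to phase coexistence, and Section VI concludes.

## II. Model and Problem Formulation

Fix $p\in(0,1)$ and $q\in(0,1]$. One use of the channel is
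$$\mathbf Y=\sqrt\gamma\,\mathbf H\mathbf X+\mathbf W,$$
where $\mathbf X\in\mathbb R^n$, the noise $\mathbf W\in\mathbb R^k$ is standard Gaussian, and $k/n\to q$. The entries of $\sqrt n\,\mathbf H$ are i.i.d. with a fixed law of zero mean, unit variance and finite third absolute moment. The matrix is drawn afresh at each use and is known only to the receiver. In the notation of [1], $\mathbf H$ consists of the nonzero rows of the sensing matrix, and $\gamma=p\sigma^2$.

An input is *admissible* if $\mathbb E\|\mathbf X\|_0\le pn$ and $\mathbb E\|\mathbf X\|^2\le n$. Its coordinates may be dependent. The capacity per coordinate, in nats, is
$$C_n(\gamma)=\frac1n\sup_{\mathbf X\text{ admissible}}I(\mathbf X;\mathbf Y\mid\mathbf H).$$

Let $\mathscr P$ be the set of laws $P$ on $\mathbb R$ with $P(\{0\})\ge1-p$ and second moment at most one. It is convex and compact in the weak topology, which we use for all limits of laws. Each $P\in\mathscr P$ is the law of $X=SU$, where $S$ is Bernoulli-$p$ and the *amplitude* $U$ is independent of $S$, with $\mathbb EU^2\le1/p$. The choice $U\sim\mathcal N(0,1/p)$ gives the Bernoulli–Gaussian law $P_{\rm BG}$.

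For $X\sim P$ and an independent standard Gaussian $Z$, put
$$Y_\eta=\sqrt\eta X+Z,\qquad I_P(\eta)=I(X;Y_\eta),\qquad m_P(\eta)=\eta\,\mathbb E\operatorname{Var}(X\mid Y_\eta).$$
Note that $\operatorname{Var}(Z\mid Y_\eta)=\eta\operatorname{Var}(X\mid Y_\eta)$. The *lower information dimension* of $P$ is
$$\underline d(P)=\liminf_{N\to\infty}\frac{H(\lfloor NX\rfloor)}{\ln N}.$$

We use the following standard facts about laws whose second moment is at most a given $s<\infty$.

**(F1)** $I_P(\eta)$ is jointly continuous in $(P,\eta)$ and concave in $P$ [13]. For $P\ne Q$, the gain $I_{(P+Q)/2}-\frac12(I_P+I_Q)$ is the information that $Y_\eta$ carries about the mixing label. It is therefore positive and nondecreasing for $\eta>0$.

**(F2)** By [14], [15], for $\eta>0$,
$$2\eta I_P'(\eta)=m_P(\eta)\le\frac{s\eta}{1+s\eta},\qquad 2\eta^2I_P''(\eta)=-\mathbb E\big[\operatorname{Var}(Z\mid Y_\eta)^2\big].$$
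Hence the deficit $\frac12\ln(1+s\eta)-I_P(\eta)$ is nondecreasing. It is at least the divergence of $Y_\eta$ from $\mathcal N(0,1+s\eta)$, so it vanishes only if $P=\mathcal N(0,s)$.

**(F3)** The difference $I_P(N^2)-H(\lfloor NX\rfloor)$ is bounded, so $\underline d(P)=\liminf_{\eta\to\infty}2I_P(\eta)/\ln\eta$. This ratio tends to $0$ for discrete laws and to $1$ for laws with a density [11], [16].

## III. Mutual Information Rates

### A. Memoryless inputs

For $0<\gamma\le\infty$, define the potential and its infimum by
$$\Phi_\gamma(P,\eta)=I_P(\eta)-\frac q2\ln\eta+\frac{\eta}{2\gamma},\qquad J_\gamma(P)=\inf_{\eta>0}\Phi_\gamma(P,\eta).$$
For finite $\gamma$, let
$$\mathcal I_1(P)=\frac q2\ln\frac{q\gamma}{e}+J_\gamma(P).\tag{1}$$
This is the real-valued form of the replica expression quoted in [1, Claim 1].

By (F2), $2\eta\,\partial_\eta\Phi_\gamma=m_P(\eta)-q+\eta/\gamma$. Thus every minimizer satisfies
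$$m_P(\eta)=q-\eta/\gamma.\tag{2}$$
For $P\in\mathscr P$ we have $0\le m_P(\eta)\le\eta$, so the infimum may be restricted to
$$\frac{q\gamma}{1+\gamma}\le\eta\le q\gamma\qquad(\text{to }\eta\ge q\text{ if }\gamma=\infty).\tag{3}$$
By (F1) and (3), $J_\gamma$ is strictly concave on $\mathscr P$ wherever it is finite.

**Theorem 1 (replica formula; [6, Theorem 1]).** If $\mathbf X$ has i.i.d. coordinates whose law $P$ has a finite third absolute moment, then $n^{-1}I(\mathbf X;\mathbf Y\mid\mathbf H)\to\mathcal I_1(P)$.

The limit given in [6] is
$$\inf_{0\le E\le\mathbb EX^2}\ \sup_{\eta\ge0}\Big[I_P(\eta)+\frac q2\ln(1+\gamma E)-\frac{\eta E}2\Big].$$
The choice $\eta=q\gamma/(1+\gamma E)$ shows that this is at least $\mathcal I_1(P)$, and Lemma 1 below gives the reverse inequality. No restriction is placed on the number of solutions of (2).

### B. Inputs with memory

**Lemma 1 (memory does not help).** Let $\mathbb E\|\mathbf X\|^2\le sn$, and let $\bar P$ be the average of the $n$ marginal laws of $\mathbf X$. With (1) evaluated at $q=k/n$,
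$$I(\mathbf X;\mathbf Y\mid\mathbf H)\le n\,\mathcal I_1(\bar P)+s\gamma\sqrt k.$$

*Proof:* See Appendix A.

The proof is a one-sided interpolation in the spirit of [5], [17], carried out one measurement at a time as in [4].

Suppose that the amplitudes are i.i.d. $\mathcal N(0,1/p)$ and independent of the pattern, and that the pattern has any law whose expected density tends to $p$. Then $\bar P\to P_{\rm BG}$, and the limiting rate is at most $\mathcal I_1(P_{\rm BG})$. A memoryless pattern attains this rate, as conjectured in [1, Section IV-A].

### C. Comparison with Gaussian amplitudes

For $P\in\mathscr P$, let
$$\Delta_P(\eta)=\tfrac12\ln(1+\eta/p)-I(U;\sqrt\eta U+Z),\qquad\varepsilon_P(\eta)=H(S\mid Y_\eta).$$
With $\mathcal H_2$ the binary entropy function, the chain rule gives
$$I_P(\eta)=\mathcal H_2(p)+\frac p2\ln(1+\eta/p)-p\Delta_P(\eta)-\varepsilon_P(\eta).\tag{4}$$
Here $0\le\varepsilon_P\le\mathcal H_2(p)$, and $\Delta_P$ is nonnegative and nondecreasing. By compactness, (F1) and (F2),
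$$\Delta_{P_j}(1)\to0\quad\text{implies}\quad P_j\to P_{\rm BG}.\tag{5}$$

Under $P_{\rm BG}$, put $\beta=\eta/(p+\eta)$ and $\pi=\mathbb P(S=1\mid Y_\eta)$. Bayes' rule gives
$$\frac{\pi}{1-\pi}=\frac{p\sqrt{1-\beta}}{1-p}\,e^{\beta Y_\eta^2/2},\qquad\operatorname{Var}(Z\mid Y_\eta)=\pi\beta+\pi(1-\pi)\beta^2Y_\eta^2.$$
As $\eta\to\infty$, both $\pi$ and this variance tend to $S$ in probability. All moments of the variance are bounded, since it is at most $\mathbb E[Z^2\mid Y_\eta]$. Also, $\pi$ is of order $\eta^{-1/2}$ on the event $|Y_\eta|\le1$, whose probability stays bounded away from zero. Consequently, under $P_{\rm BG}$, for some $c>0$ and all large $\eta$,
$$c\,\eta^{-1/2}\le\varepsilon_{P_{\rm BG}}(\eta)\to0,\qquad\mathbb E\big[\operatorname{Var}(Z\mid Y_\eta)^2\big]\to p.\tag{6}$$

## IV. Channel Coding

### A. Capacity and the optimal input

Maximizing (1) is a game in which the transmitter chooses $P$ and an opponent chooses $\eta$. The potential need not be convex in $\eta$, so the opponent must be allowed to randomize.

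Let $K\subset(0,\infty)$ be a compact interval and let $\gamma\le\infty$. Suppose that $P$ maximizes $\min_{\eta\in K}\Phi_\gamma(\cdot,\eta)$ over $\mathscr P$, with value $v$. By (F1) and Sion's minimax theorem, there is a probability measure $\mu$ on $K$ such that
$$\int\Phi_\gamma(Q,\eta)\,\mu(d\eta)\le v\qquad\text{for all }Q\in\mathscr P.\tag{7}$$
Equality must hold at $Q=P$. Hence $\mu$ is supported on the minimizers of $\Phi_\gamma(P,\cdot)$ in $K$, and $P$ maximizes
$$L_\mu(Q)=\int I_Q(\eta)\,\mu(d\eta).$$

**Lemma 2 (optimal input for a random SNR).** Let $\mu$ be a probability measure on $[a,b]\subset(0,\infty)$ with mean $\bar\eta$, and let $P$ maximize $L_\mu$ over $\mathscr P$.

(a) $P$ is symmetric, meets both constraints with equality, and has moments of all orders. Its support has finitely many points in each bounded interval.

(b) We have
$$\int\eta\,[p-m_P(\eta)]\,\mu(d\eta)\le p\int m_P(\eta)\,\mu(d\eta).\tag{8}$$

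(c) There are $\nu_0>0$ and $c<\infty$, depending only on $p$ and $a$, such that $P$ has no mass in $0<|x|<\sqrt{2\nu_0/\bar\eta}$, and its entropy satisfies $H(P)\le p\ln b+c$.

*Proof:* See Appendix B.

The discreteness in (a) extends [9, Theorem 1], where $\mu$ is a point mass. The entropy bound uses zero counting, as in [18]. The main new ingredient is (8).

**Theorem 2 (capacity).** For finite $\gamma$, the functional $\mathcal I_1$ has a unique maximizer $P_\gamma$ in $\mathscr P$, and
$$C(\gamma):=\lim_{n\to\infty}C_n(\gamma)=\mathcal I_1(P_\gamma).$$
The law $P_\gamma$ has the properties in Lemma 2(a). For every sequence of admissible inputs whose information rates tend to $C(\gamma)$, the average marginal law tends to $P_\gamma$.

*Proof:* By (F1) and (3), $\mathcal I_1$ is jointly continuous in $P\in\mathscr P$ and $q$. Compactness gives a maximizer, and strict concavity makes it unique. Apply (7) with $K$ the interval (3). Lemma 2 then applies to $P_\gamma$. In particular its third moment is finite, so Theorem 1 gives achievability. The average marginal of an admissible input lies in $\mathscr P$, so Lemma 1 gives the converse. Lemma 1 also shows that, along a capacity-approaching sequence, every limit point of the average marginals is a maximizer. ∎

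From now on $\gamma\ge1$, and $\mu_\gamma$ denotes any measure satisfying (7) for $P_\gamma$ and the interval (3). Writing $M_\gamma$ for the set of global minimizers of $\Phi_\gamma(P_\gamma,\cdot)$, we have
$$\operatorname{supp}\mu_\gamma\subset M_\gamma\subset[q/2,\,q\gamma].$$

**Lemma 3 (noiseless limit).** If $q\le p$, then $J_\infty$ has a unique maximizer $P_\infty$ in $\mathscr P$, and its maximum $J^*$ is finite. As $\gamma\to\infty$, we have $P_\gamma\to P_\infty$ and $J_\gamma(P_\gamma)\downarrow J^*$. For every fixed $P\in\mathscr P$,
$$C(\gamma)-\mathcal I_1(P)\to J^*-J_\infty(P).\tag{9}$$

*Proof:* For each $P$, $J_\gamma(P)$ decreases to $J_\infty(P)$. Hence $J_\gamma(P_\gamma)$ decreases to some $J^*\ge\sup J_\infty$. This limit is finite, because (4) and $q\le p$ give $J_\infty(P_{\rm BG})>-\infty$. If $P$ is a limit point of $P_\gamma$, then (F1) gives $\Phi_\infty(P,\eta)\ge J^*$ for every $\eta$. So $P$ maximizes $J_\infty$, with value $J^*$. Strict concavity gives uniqueness, and hence convergence. Equation (9) follows from (1). ∎

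### B. Sampling below the sparsity rate

The following is our main result.

**Theorem 3 (dimension equals sampling rate).** Let $q<p$, and put $B=pq/(p-q)$.

(i) The set of global minimizers of $\Phi_\infty(P_\infty,\cdot)$ is unbounded.

(ii) $\underline d(P_\infty)=q$.

(iii) $P_\infty(\{0\})=1-p$, and $0$ is an isolated point of the support of $P_\infty$.

(iv) The capacity satisfies
$$0\le C(\gamma)-\frac q2\ln\frac{q\gamma}e-J^*\le\frac B{2\gamma}.$$

*Proof:* By (2), $m_{P_\gamma}\le q$ on the support of $\mu_\gamma$. Substituting in (8) gives
$$\int\eta\,\mu_\gamma(d\eta)\le B.\tag{10}$$
Thus the measures $\mu_\gamma$ are tight. Along a subsequence of any sequence $\gamma\to\infty$, they converge to a probability measure $\mu$ on $[q/2,\infty)$ with mean at most $B$.

Fix $Q\in\mathscr P$. The function $\Phi_\infty(Q,\cdot)$ is continuous on $[q/2,\infty)$ and is $O(\ln\eta)$ at infinity. By (10), it is uniformly integrable under the $\mu_\gamma$. Since $\Phi_\infty\le\Phi_\gamma$, passing to the limit in (7) gives
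$$\int\Phi_\infty(Q,\eta)\,\mu(d\eta)\le J^*\qquad\text{for all }Q\in\mathscr P.\tag{11}$$
For $Q=P_\infty$, the integrand is at least $J^*$ everywhere. Therefore $\Phi_\infty(P_\infty,\eta)=J^*$ on the support of $\mu$, and $P_\infty$ maximizes $L_\mu$.

Suppose that the support of $\mu$ were bounded. Lemma 2(a) would make $P_\infty$ discrete. By (F3), $I_{P_\infty}(\eta)$ would then be $o(\ln\eta)$, and so $J_\infty(P_\infty)=-\infty$. This contradicts Lemma 3. Hence the support of $\mu$ is unbounded, which proves (i).

We now have
$$I_{P_\infty}(\eta)\ge\frac q2\ln\eta+J^*\qquad\text{for all }\eta>0,$$
with equality along a sequence tending to infinity. Part (ii) follows from (F3).

By Lemma 2(c) and (10), every $P_\gamma$ gives mass $1-p$ to the fixed open interval $|x|<\sqrt{2\nu_0/B}$. The limit $P_\infty$ gives this interval mass at most $1-p$. Since $P_\infty(\{0\})\ge1-p$, part (iii) follows.

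Finally, (11) gives
$$J^*\le J_\gamma(P_\gamma)\le\int\Phi_\gamma(P_\gamma,\eta)\,\mu(d\eta)\le J^*+\frac B{2\gamma},$$
which is (iv). ∎

One could obtain dimension $q$ by switching on only $qn$ antennas and giving them Gaussian amplitudes. Part (iii) shows that the optimum does not do this. It uses the whole sparsity budget, with amplitudes that are bounded away from zero and, by (4), have lower dimension $q/p$.

Split $P_\infty$ into its atomic, absolutely continuous and singular continuous parts. Then $I_{P_\infty}$ differs by at most $\ln3$ from the weighted sum of the three mutual informations. By (F3), the absolutely continuous part has mass at most $q$, and the two nonatomic parts together have mass at least $q$. Since $0<q<p$, the amplitude law is neither discrete nor absolutely continuous.

### C. Sampling at or above the sparsity rate

**Theorem 4 (when Gaussian amplitudes are optimal).**

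(i) If $q>p$, then $P_\gamma\to P_{\rm BG}$ and $C(\gamma)-\mathcal I_1(P_{\rm BG})\to0$ as $\gamma\to\infty$.

(ii) If $q=p$, then the amplitude law of $P_\infty$ has a density, but $P_\infty\ne P_{\rm BG}$, and this density is not Gaussian.

*Proof:* (i) Put
$$\hat\Phi_\gamma(\eta)=\mathcal H_2(p)+\frac p2\ln(1+\eta/p)-\frac q2\ln\eta+\frac\eta{2\gamma}.$$
Let $\hat J_\gamma$ be its minimum, attained at $\hat\eta$. Since
$$2\eta\,\hat\Phi_\gamma'(\eta)\le p-q+\eta/\gamma,\tag{12}$$
we have $\hat\eta\ge(q-p)\gamma$. By (4),
$$J_\gamma(P_{\rm BG})\le J_\gamma(P_\gamma)\le\hat J_\gamma-p\Delta_{P_\gamma}(\hat\eta).\tag{13}$$
Now $\hat J_\gamma\le\hat\Phi_\gamma(\gamma)\to-\infty$, while $\Phi_\gamma(P_{\rm BG},\eta)\ge-\frac q2\ln\eta$. So the minimizers of $\Phi_\gamma(P_{\rm BG},\cdot)$ tend to infinity. By (4) and (6), $J_\gamma(P_{\rm BG})\ge\hat J_\gamma-o(1)$. Together with (13), this shows that the gap to capacity vanishes and that
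$$\Delta_{P_\gamma}\big((q-p)\gamma\big)\to0.\tag{14}$$
Convergence of $P_\gamma$ follows from (5).

(ii) By (4),
$$p\Delta_{P_\infty}(\eta)\le\mathcal H_2(p)+\frac p2\ln(1/\eta+1/p)-J^*.$$
By (F2), the divergence of $U+Z/\sqrt\eta$ from $\mathcal N(0,1/p+1/\eta)$ therefore stays bounded as $\eta\to\infty$. By lower semicontinuity, $U$ has finite divergence from $\mathcal N(0,1/p)$, so it has a density.

Next, with $\theta=\mathcal H_2(p)-\frac p2\ln p$,
$$\Phi_\infty(P_{\rm BG},\eta)=\theta+\frac p2\ln(1+p/\eta)-\varepsilon_{P_{\rm BG}}(\eta).$$
By (6), this tends to $\theta$ and is strictly below $\theta$ for large $\eta$. Hence there are $\delta>0$ and $b>q$ with
$$\Phi_\infty(P_{\rm BG},\eta)\ge J_\infty(P_{\rm BG})+\delta\qquad\text{for }\eta\ge b.$$
Since $P_{\rm BG}$ is not discrete, (7) and Lemma 2(a) show that it does not maximize $\min_{\eta\in[q,b]}\Phi_\infty(\cdot,\eta)$. So some $Q\in\mathscr P$ has
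$$\min_{\eta\in[q,b]}\Phi_\infty(Q,\eta)>J_\infty(P_{\rm BG}).$$

Replace the amplitude $U$ of $Q$ by $\sqrt{1-s}\,U+\sqrt{s/p}\,Z'$, with $Z'$ an independent standard Gaussian. For small $s>0$, the last inequality persists by (F1). In addition, we now have $I_Q(\eta)\ge\frac p2\ln(1+s\eta/p)$, so $\Phi_\infty(Q,\cdot)$ is bounded below. By concavity, for small $t>0$, the potential of $(1-t)P_{\rm BG}+tQ$ exceeds $J_\infty(P_{\rm BG})$ by a positive constant on both $[q,b]$ and $[b,\infty)$. Hence $P_\infty\ne P_{\rm BG}$.

Finally, $P_\infty$ is symmetric by uniqueness. It has unit second moment, since scaling $X$ by $r>1$ adds $q\ln r$ to $J_\infty$. This excludes every other Gaussian amplitude law. ∎

Thus $\lim_{\gamma\to\infty}P_\gamma$ always exists and has lower dimension $\min\{p,q\}$. By (9), the rate of [1, Theorem 3] has a vanishing gap to capacity at high SNR if and only if $q>p$.

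## V. Phase Coexistence

When (2) has several solutions, the replica formula selects one with the smallest potential. We now show that optimizing the input can force a tie.

**Theorem 5 (coexisting phases).** As $\gamma\to\infty$, the following hold.

(i) If $q>p$, then $M_\gamma$ is eventually a single point.

(ii) If $q\le p$, then $\min M_\gamma$ stays bounded, while $\max M_\gamma\ge c\,\gamma^{q/(2p)}$ for some $c=c(p,q)>0$.

(iii) If $q<p$, then the number of points in $M_\gamma$ tends to infinity.

*Proof:* Part (i) is proved in Appendix C.

For (ii), let $a_\gamma$ and $b_\gamma$ be the smallest and largest points of the support of $\mu_\gamma$. Both belong to $M_\gamma$. Lemma 2(c), with $a=q/2$, and the inequality $\Phi_\gamma(P_\gamma,\gamma)\ge J^*$ give
$$p\ln b_\gamma+O(1)\ge H(P_\gamma)\ge I_{P_\gamma}(\gamma)\ge\frac q2\ln\gamma+J^*-\frac12.$$
This proves the lower bound.

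Suppose that $a_\gamma\to\infty$ along some sequence. From $L_{\mu_\gamma}(P_\gamma)\ge L_{\mu_\gamma}(P_{\rm BG})$, (4) and (6), we would obtain
$$p\Delta_{P_\gamma}(a_\gamma)\le\int\varepsilon_{P_{\rm BG}}\,d\mu_\gamma\to0.$$
Then (5) would give $P_\infty=P_{\rm BG}$, contrary to Theorems 3 and 4. So $a_\gamma$ stays bounded.

For (iii), take any sequence $\gamma\to\infty$. By the proof of Theorem 3, along a subsequence $\mu_\gamma$ converges to a measure $\mu$ with unbounded support. For any $N$, choose $N$ disjoint open intervals of positive $\mu$-measure. Each eventually has positive $\mu_\gamma$-measure and therefore meets $M_\gamma$. So the size of $M_\gamma$ cannot stay bounded along any sequence. ∎

To interpret these ties, keep $\gamma$ and the i.i.d. input $P_\gamma$ fixed, and let the sampling rate vary around its design value $q$. By the envelope theorem, the left and right derivatives of (1) at $q$ are
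$$\frac12\ln\frac{q\gamma}{\min M_\gamma}\qquad\text{and}\qquad\frac12\ln\frac{q\gamma}{\max M_\gamma}.$$
For $q\le p$, the information supplied per additional measurement therefore drops by at least $\frac q{4p}\ln\gamma-O(1)$ nats, exactly at the design rate. For $q<p$, equations (2) and (10) show that the scalar mean square errors $m_{P_\gamma}(\eta)/\eta$ of the tied phases range from at least $1-q/p-1/\gamma$ down to $O(\gamma^{-q/(2p)})$.

The proof of (ii) also shows that $\mu_\gamma$ cannot be a point mass when $q\le p$ and $\gamma$ is large. Hence the maximum over $P$ and the minimum over $\eta$ cannot be interchanged. Inserting the scalar duty-cycle capacity of [9] into the replica formula gives a rate strictly above capacity.

## VI. Conclusions

At vanishing noise, the optimal input of the sparse random linear channel has lower information dimension $\min\{p,q\}$. Gaussian amplitudes are asymptotically optimal exactly when the sampling rate exceeds the sparsity rate. Below that rate, the limiting optimal input balances infinitely many global minima of its potential, and this balance fixes its dimension.

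These statements concern the exact optimum. Mixing $P_\infty$ with a small multiple of $P_{\rm BG}$ changes the dimension at a small cost in rate, and we have not evaluated the positive gap (9) for Gaussian amplitudes. For $q<p$, we also leave open whether the upper information dimension of $P_\infty$ equals $q$, and whether its nonatomic part is singular.

## Appendix A: Proof of Lemma 1

Let $\mathbf V_r=\sqrt r\,\mathbf X+\mathbf Z$, with $\mathbf Z$ an independent standard Gaussian vector, and let $Y^j$ denote the first $j$ measurements. Define
$$F_j(r)=I(\mathbf X;Y^j,\mathbf V_r\mid\mathbf H),\qquad e_j(r)=\tfrac1n\,\mathbb E\big\|\mathbf X-\mathbb E[\mathbf X\mid Y^j,\mathbf V_r,\mathbf H]\big\|^2.$$
The function $e_j$ is nonincreasing with values in $[0,s]$, and $F_j'=\frac n2e_j$ by [14].

Row $j+1$ of $\mathbf H$ is independent of the estimation error above, and its covariance is $1/n$ times the identity. Hence the next measurement can be predicted with mean square error $1+\gamma e_j(r)$. By the Gaussian maximum-entropy bound and $\ln x\le x-1$, for every $u>0$,
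$$F_{j+1}(r)-F_j(r)\le\tfrac12\ln\big(1+\gamma e_j(r)\big)\le\tfrac12u\gamma e_j(r)+\psi(u),$$
where $\psi(u)=\frac12(u-1-\ln u)$.

Put $\tau=u\gamma/n$. Since $F_j(r+\tau)-F_j(r)\ge\frac{n\tau}2e_j(r+\tau)$,
$$F_{j+1}(r)\le F_j(r+\tau)+\psi(u)+\frac{n\tau}2\big[e_j(r)-e_j(r+\tau)\big].$$
Apply this at $r=t+(k-1-j)\tau$, sum over $0\le j<k$, and average over $t\in[0,\delta]$. Each bracket averages to at most $s\tau/\delta$. Using $F_k(0)\le F_k(t)$ and $F_0(k\tau+t)\le F_0(k\tau)+ns\delta/2$, we obtain
$$F_k(0)\le F_0(k\tau)+k\psi(u)+\frac{ns\delta}2+\frac{kns\tau^2}{2\delta}.$$
With $\delta=\tau\sqrt k$, the last two terms sum to $su\gamma\sqrt k$.

The channel from $\mathbf X$ to $\mathbf V_r$ is memoryless, so concavity gives $F_0(k\tau)\le nI_{\bar P}(k\tau)$. Choose $u$ so that $\eta=k\tau=qu\gamma$ minimizes $\Phi_\gamma(\bar P,\cdot)$. Then $nI_{\bar P}(\eta)+k\psi(u)=n\mathcal I_1(\bar P)$, and $u\le1$ by (2). ∎

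## Appendix B: Proof of Lemma 2

By (F1), the maximizer $P$ is unique, and hence symmetric. It is not $\delta_0$. Scaling it up would strictly increase $L_\mu$, so $\mathbb EX^2=1$.

*Step 1: optimality conditions.* The functional $L_\mu$ is concave and finite on laws with finite second moment, and $\delta_0$ satisfies both constraints strictly. By Lagrange duality, there are $\lambda,\nu\ge0$, satisfying complementary slackness, such that $P$ maximizes
$$L_\mu(Q)-\lambda\int x^2\,dQ-\nu\,Q(\mathbb R\setminus\{0\})$$
over all such laws. Comparing $P$ with $\mathcal N(0,1)$ and using (F2) gives
$$\nu\ge\nu P(\{0\})\ge\min_{Q\in\mathscr P}\Big[\tfrac12\ln(1+a)-I_Q(a)\Big]=:\nu_0>0.$$
Hence $P(\{0\})=1-p$.

Let $f_\eta$ be the density of $Y_\eta$, and set
$$i_\eta(x)=D\big(\mathcal N(\sqrt\eta x,1)\,\|\,f_\eta\big),\qquad G(x)=\int i_\eta(x)\,\mu(d\eta).$$
Then $\mathbb EG(X)=L_\mu(P)$. If $P_t=(1-t)P+t\delta_x$ has output density $f_{\eta,t}$, then
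$$I_{P_t}(\eta)\ge(1-t)I_P(\eta)+tD\big(\mathcal N(\sqrt\eta x,1)\,\|\,f_{\eta,t}\big).$$
Compare the Lagrangian at $P$ and $P_t$, and let $t\downarrow0$. Lower semicontinuity of divergence and Fatou's lemma show that $G(x)-\lambda x^2-\nu1_{\{x\ne0\}}$ never exceeds its mean under $P$. It thus equals that mean $P$-almost surely, and in particular at $x=0$. So the function
$$g(x)=G(0)+\nu+\lambda x^2-G(x)$$
satisfies
$$g\ge0,\qquad g(0)=\nu,\qquad g(X)=0\ \text{ almost surely on }\{X\ne0\}.\tag{B.1}$$

*Step 2: discreteness.* Let $\varphi$ be the standard Gaussian density, and put $\ell_\eta=\ln(\varphi(0)/f_\eta)$ and $\kappa=-\ln(1-p)$. Since $(1-p)\varphi\le f_\eta\le\varphi(0)$,
$$0\le\ell_\eta(y)\le\kappa+y^2/2.$$
Therefore
$$i_\eta(z)=-\tfrac12+\int\varphi(y-\sqrt\eta z)\,\ell_\eta(y)\,dy$$
extends to an entire function, with
$$|i_\eta(z)|\le(\kappa+2)\,e^{b|z|^2}\qquad(z\in\mathbb C,\ \eta\le b).\tag{B.2}$$
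So $g$ is entire, and $g(0)>0$. Its zeros are locally finite, and by (B.1) so is the support of $P$.

*Step 3: proof of (8).* Differentiating $f_\eta$ gives
$$\ell_\eta'(y)=\mathbb E[Z\mid Y_\eta=y],\qquad\ell_\eta''(y)=1-\operatorname{Var}(Z\mid Y_\eta=y).$$
Also $\mathbb E[e^{Z^2/2}\mid Y_\eta=y]=e^{\ell_\eta(y)}$, so Jensen's inequality gives $\mathbb E[Z^2\mid Y_\eta=y]\le2\kappa+y^2$. We may thus differentiate under the integral signs:
$$i_\eta'(x)=\sqrt\eta\,\mathbb E\,\ell_\eta'(\sqrt\eta x+Z),\qquad i_\eta''(x)=\eta\,\mathbb E\,\ell_\eta''(\sqrt\eta x+Z)\le\eta.$$
Using $\mathbb E[Z\mid Y_\eta]=Y_\eta-\sqrt\eta\,\mathbb E[X\mid Y_\eta]$ and averaging over $X$, we get
$$\mathbb E[X\,i_\eta'(X)]=m_P(\eta),\qquad\mathbb E\,i_\eta''(X)=\eta\,[1-m_P(\eta)].$$

By (B.1), every nonzero atom is a minimum of $g$, so $g'=0$ and $g''\ge0$ there. The first condition gives $\mathbb E[Xg'(X)]=0$, that is,
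$$2\lambda=\int m_P\,d\mu\in(0,1].\tag{B.3}$$
The second gives
$$2\lambda-\int\eta\,[1-m_P(\eta)]\,\mu(d\eta)=\mathbb E\,g''(X)\ge(1-p)\,g''(0)\ge(1-p)(2\lambda-\bar\eta).$$
Rearranging and substituting (B.3) yields (8).

*Step 4: tails.* Let $x\ne0$ be an atom, and put $w=P([x-1,x+1])$. Keep only the contribution of this interval to $f_\eta$. Convexity of divergence then gives $i_\eta(x)\le\ln(1/w)+\eta/2$. Since $G(x)\ge\lambda x^2$ by (B.1),
$$P([x-1,x+1])\le e^{\bar\eta/2-\lambda x^2}.$$
As $\lambda>0$, all moments are finite. This completes (a).

*Step 5: proof of (c).* The function $g$ is even, and $g''\ge-\bar\eta$. Hence $g(x)\ge\nu_0-\bar\eta x^2/2$, which gives the gap around zero.

Below, $c_1$ and $c_2$ depend only on $p$ and $a$. By (B.2) and (B.3), $|g(z)|\le\nu+c_1e^{b|z|^2}$. Let $N(R)$ be the number of zeros of $g$ in $|z|\le R$. Jensen's formula on the disc of radius $2R$ gives
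$$N(R)\ln2\le4bR^2+\ln(1+c_1/\nu_0).$$
So $N(R)\le c_2bR^2$ for $R\ge1$.

Put $T=\lceil|X|\rceil$. Then $\mathbb P(T\ge1)=p$ and $\mathbb ET\le2$, so $H(T)$ is bounded by an absolute constant. Therefore
$$H(P)\le H(T)+\mathbb E\big[1_{\{T\ge1\}}\ln(c_2bT^2)\big]\le p\ln b+c.\qquad∎$$

## Appendix C: Proof of Theorem 5(i)

Let $q>p$. We first locate the minimizers. For $\eta\le(q-p)\gamma/2$, integrating (12) gives
$$\hat\Phi_\gamma(\eta)-\hat J_\gamma\ge\frac{q-p}4\ln\frac{(q-p)\gamma}{2\eta}.$$
On the same range, (4) and (14) give $\Phi_\gamma(P_\gamma,\eta)\ge\hat\Phi_\gamma(\eta)-\mathcal H_2(p)-o(1)$. Since $J_\gamma(P_\gamma)\le\hat J_\gamma$, there is $c>0$ such that $M_\gamma\subset[c\gamma,q\gamma]$ for large $\gamma$.

By (F2),
$$2\eta^2\,\partial_\eta^2\Phi_\gamma(P_\gamma,\eta)=q-\mathbb E\big[\operatorname{Var}(Z\mid Y_\eta)^2\big].$$
It suffices to show that the expectation tends to $p$ along every sequence with $\gamma\to\infty$ and $\eta\in[c\gamma,q\gamma]$. The potential is then eventually strictly convex on this interval, and its minimizer is unique.

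Let $\rho$ and $\rho_0$ be the laws of $\sqrt\eta X$ under $P_\gamma$ and $P_{\rm BG}$. Put $\alpha=(q-p)/q$, and let $\varphi_\alpha$ be the density of $\mathcal N(0,1/\alpha)$. Since $\alpha\eta\le(q-p)\gamma$, Pinsker's inequality, (F2) and (14) give
$$\|(\rho-\rho_0)*\varphi_\alpha\|_1\le p\sqrt{2\Delta_{P_\gamma}(\alpha\eta)}\to0.$$
The Fourier transform of $\varphi_\alpha$ has no zeros, so by Wiener's Tauberian theorem its translates span a dense subspace of $L^1$. The total variation norm of $\rho-\rho_0$ is at most $2$. It follows that
$$\|(\rho-\rho_0)*h\|_1\to0\qquad\text{for every }h\in L^1.\tag{C.1}$$

For $j=0,1,2$, put $f_j=\rho*(z^j\varphi(z))$. Then $f_0$ is the density of $Y_\eta$, and $\mathbb E[Z^j\mid Y_\eta]=(f_j/f_0)(Y_\eta)$. For a smooth compactly supported $\chi:\mathbb R^2\to\mathbb R$,
$$\mathbb E\,\chi\big(\mathbb E[Z\mid Y_\eta],\,\mathbb E[Z^2\mid Y_\eta]\big)=\int f_0\,\chi(f_1/f_0,\,f_2/f_0)\,dy.$$
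As a function of $(f_0,f_1,f_2)$, the integrand has bounded gradient on the half-space $f_0>0$. By (C.1), these expectations under $P_\gamma$ and $P_{\rm BG}$ differ by $o(1)$.

By Jensen's inequality, each moment of the two conditional expectations is bounded uniformly over all input laws and all $\eta$. Truncation therefore extends the conclusion to $\chi(u,v)=(v-u^2)^2$. So $\mathbb E[\operatorname{Var}(Z\mid Y_\eta)^2]$ has the same limit under $P_\gamma$ as under $P_{\rm BG}$, and this limit is $p$ by (6). ∎
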